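# Approximating the Best-Fit Tree Under Weighted Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of fitting an $n\times n$ distance matrix $M$ by a tree metric $T$ that minimizes $\sum_{i<j}|T_{ij}-M_{ij}|^p/M_{ij}^q$. The case $p=q=2$ is the criterion of Fitch and Margoliash (1967). For a metric $M$ with integer entries at most $\Phi$, we give a factor $\mathrm{polylog}(n\Phi)$ approximation algorithm that runs in time $2^{\mathrm{polylog}(n\Phi)}$. The result holds for all fixed $p\ge1$ and $0\le q\le\min\{p,2\}$. To our knowledge it is the first approximation algorithm for the Fitch–Margoliash criterion, apart from ignoring the weights at a loss of $\Phi^2$. The standard reduction from trees to ultrametrics does not respect these weights, and our algorithm does not use it.

## 1 Introduction

A *distance-based method* for reconstructing an evolutionary tree starts from estimates $M_{ij}$ of the distances between $n$ species. It looks for an edge-weighted tree whose path lengths $T_{ij}$ match these estimates. Two measures of the match were proposed in 1967. Cavalli-Sforza and Edwards [2] used the sum of squared errors. Fitch and Margoliash [3] used the sum of squared *relative* errors,
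$$\sum_{i<j}\left(\frac{T_{ij}-M_{ij}}{M_{ij}}\right)^2 .$$
The weighting reflects the fact that long distances are estimated less accurately than short ones. The criterion is standard in phylogenetics, where it is optimized heuristically [5].

Approximation algorithms for general trees have dealt with unweighted errors. Harb, Kannan and McGregor [1], who gave the first guarantees under $L_p$ for finite $p$, also raised the question of relative error. They gave an $O(\log^2n)$ approximation for $\sum\max\{T_{ij}/M_{ij},M_{ij}/T_{ij}\}$ when the distances are polynomially bounded.

That result has two limitations. First, it applies only to ultrametrics. The reduction from trees to ultrametrics [6] fits the distances from one root species exactly, and so moves error from distant pairs, where it is cheap, to close pairs, where it is expensive. Second, the objective charges at least $1$ even for a pair that is fitted perfectly. On a metric input, any embedding with constant average distortion [9] is therefore within a constant factor of optimal.

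In this paper we treat general trees, and measures of relative error that vanish on a perfect fit.

### 1.1 Our Results

Fix $p\ge 1$ and $0\le q\le\min\{p,2\}$, and let
$$\mathrm{cost}(T)=\sum_{i<j}\frac{|T_{ij}-M_{ij}|^p}{M_{ij}^q}. \tag{1}$$
This includes the Fitch–Margoliash criterion, the weighting of Beyer *et al.* [4] ($p=2$, $q=1$), and the total relative error ($p=q=1$). For integer distances at most $\Phi$, we prove the following.

- If $M$ is a metric, we can find a tree whose cost is within a factor $\mathrm{polylog}(n\Phi)$ of the optimum, in randomized time $2^{\mathrm{polylog}(n\Phi)}$. There is no additive error and no assumption on the optimal tree.
- If $M$ violates the triangle inequality, we can compete with every tree that distorts no entry by more than a factor $\Lambda$, at a further loss of $\Lambda^{2q}$.

For polynomially bounded distances, the first result is a polylogarithmic approximation in quasi-polynomial time. We have not tried to optimize the exponents.

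### 1.2 Related Work

Unweighted tree fitting is NP-hard [10]. Agarwala *et al.* [6] give a 3-approximation under $L_\infty$. Ailon and Charikar [7] approximate $\sum|T_{ij}-M_{ij}|^p$ within $O(\log n\log\log n)$, and Cohen-Addad *et al.* [8] obtain a constant factor for $p=1$. Applied to (1), any algorithm for the unweighted problem loses an extra factor of up to $\Phi^q$.

The algorithm of [7] allows arbitrary weights when the output is an ultrametric. For trees, arbitrary weights rule out any finite factor in polynomial time unless P = NP, because completing a partial matrix to a tree metric is NP-hard [11]. On a fixed topology, weighted least squares is easy [12].

With a Euclidean target, the case $p=q=2$ is the Kamada–Kawai objective. The algorithms of [13, 14] for it have an additive error and rely on the low dimension of the target.

We borrow several ideas. Building the tree top-down from cuts follows the second algorithm of [1]. Estimating a solution from a few guessed reference points is in the spirit of exhaustive sampling [16]. Guessing how a budget divides between two recursive calls appears in [17]. Our Lemma 4 combines region growing [15] with a randomized version of the choice of radius in Abraham, Bartal and Neiman [9].

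## 2 Preliminaries

A *tree metric* places the species at vertices of a tree with non-negative edge lengths. Other vertices are allowed. We write $\mathrm{OPT}$ for the minimum of (1), and set
$$w_{ij}=M_{ij}^{-q},\qquad \gamma=p-q\ge0 .$$
Until Section 4, $M$ is a metric with off-diagonal entries in $\{1,\dots,\Phi\}$. The closed ball $B(v,r)$ is always taken in $M$, within the set of species under discussion. We write $(t)_+$ for $\max\{t,0\}$.

If $M$ is a tree metric, its tree can be found exactly [18]. Otherwise some quadruple violates the four-point condition by at least $1$, so every tree errs by at least $1/4$ on some pair. We may therefore assume that
$$\mathrm{OPT}^{1/p}\ge 1/(4\Phi). \tag{2}$$

**Relationship to Balanced Cuts.** Our algorithm repeatedly splits the species in two, after giving each pair a price for being separated. It uses the following result.

**Theorem 1 ([15]).** *Suppose a graph on $m$ vertices with non-negative edge prices has a cut of price $X$ with at least $m/4$ vertices on each side. Then a cut of price $O(X\log m)$ with at least $m/5$ vertices on each side can be found in polynomial time.*

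## 3 Main Results

**Theorem 2.** *Fix $p\ge1$ and $0\le q\le\min\{p,2\}$. There is a randomized algorithm that runs in time $2^{\mathrm{polylog}(n\Phi)}$ and, with probability at least $1-1/n$, finds a tree of cost at most $\mathrm{polylog}(n\Phi)\cdot\mathrm{OPT}$.*

We first restrict the edge lengths.

**Lemma 1.** *After $M$ is multiplied by $24n^3\Phi$, there is a tree $T^*$ of cost at most $2^p\,\mathrm{OPT}$ that has unit-length edges and diameter $\mathrm{poly}(n\Phi)$. In it, each species ends its own pendant path of length $2$.*

*Proof.* Work before scaling, and let $\delta=1/(24n^3\Phi)$. Placing all species at one vertex costs at most $n^2\Phi^\gamma$, so the distances in an optimal tree are at most $2n^2\Phi$. Take an optimal tree with at most $2n$ edges and a species at every leaf. Round its edge lengths to multiples of $\delta$, and give each species a new pendant edge of length $2\delta$.

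Each distance changes by at most $6n\delta$. Hence $\mathrm{cost}^{1/p}$ grows by at most $1/(4\Phi)$, and by (2) it at most doubles. Now scale and subdivide the edges. Scaling multiplies all costs by the same factor. ∎

Fix this scaling and this $T^*$. Let $\Delta=2^L$, with $L=O(\log n\Phi)$, be an upper bound on $n$, on the entries of $M$ and on the diameter of $T^*$. We write $X\lesssim Y$ for $X=O(Y)$, and $X\preceq Y$ for $X\le L^{O(1)}Y$. Constants depend only on $p$.

Let $\ell_{ij}=w_{ij}|T^*_{ij}-M_{ij}|^p$ and $\ell_{ii}=0$. We will often use
$$T^*_{ij}\ge2M_{ij}\ \Rightarrow\ \ell_{ij}\gtrsim w_{ij}(T^*_{ij})^p\ge (T^*_{ij})^\gamma,\qquad\quad T^*_{ij}\le M_{ij}/2\ \Rightarrow\ \ell_{ij}\gtrsim M_{ij}^\gamma. \tag{3}$$

Every set $Q$ of at least two species has a *centroid*. This is a vertex $x$ of $T^*$, at distance at least $2$ from all species, such that each component of $T^*-x$ contains at most half of $Q$. These components can be grouped into two *sides*, each containing at least a third of $Q$.

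**Skeletons.** A *skeleton* $K$ is a tree with unit edges and diameter at most $\Delta$, together with a set of *marked* vertices that includes its leaves. It is described by the distances between its marks.

In a tree containing $K$, a species has a *position* $z=(v,a)$. Here the *foot* $v$ is the nearest vertex of $K$, and $a$ is the distance to it. If two trees containing $K$ are glued along $K$, then species from different trees, at positions $z=(v,a)$ and $z'=(v',a')$, end up at distance
$$d_K(z,z')=a+K(v,v')+a'.$$
When $K$ is a subtree of $T^*$, let $z_i^*$ be the position of $i$ in $T^*$. Then
$$d_K(z^*_i,z^*_j)=T^*_{ij}+2u_{ij}, \tag{4}$$
where $u_{ij}$ is the distance in $T^*$ from $K$ to the path between $i$ and $j$.

**Tallies.** A *tally* gives each species a function from positions to non-negative integers. Its *total* is the sum of these functions at the positions of the species. Positions *agree with $T^*$* on a tally if they have the same total as the positions $z_i^*$.

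Each tally below is given by an expression that is either $0$ or at least $1$, and is understood to be rounded to an integer within a factor $2$. Its total in $T^*$ is at most $2^{O(L)}$.

### 3.1 Algorithm 1

The first algorithm is a recursion that uses tallies to keep its two subproblems consistent. It relies on the following lemma, which is proved in Section 3.3. The *advice* in the lemma may depend on $T^*$, since the algorithm tries every value.

**Lemma 2.** *There is a randomized polynomial-time procedure with the following property. Let $P$ be a set of more than $100$ species, let $C$ be the cost of $T^*$ on the pairs in $P$, and let $K\subseteq T^*$ be a skeleton with $O(L^2)$ marks. Given $P$, $K$ and a suitable advice string of $L^{O(1)}$ bits, the procedure outputs*

- *a partition $P=P_1\cup P_2$ with both parts of size at least $|P|/100$,*
- *a skeleton $K'$ with $O(L)$ additional marks and $K\subseteq K'\subseteq T^*$, and*
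- *$L^{O(1)}$ tallies on $K'$.*

*With probability at least $1/2$, all positions $(z_i)_{i\in P}$ that agree with $T^*$ on these tallies satisfy*
$$\sum_{i\in P_1,\,j\in P_2}w_{ij}\,|d_{K'}(z_i,z_j)-M_{ij}|^p\preceq C .$$

A *subproblem* consists of a set $P$, a skeleton $K$, and a list $\mathcal T$ of tallies with prescribed totals over $P$. A *solution* is a tree with unit edges that contains $K$ and $P$ and attains these totals. A position relative to $K'\supseteq K$ determines the position relative to $K$, so a tally on $K$ is also a tally on $K'$.

The algorithm is given in Fig. 1. The first call has all the species, a one-vertex skeleton and no tallies.

> **Algorithm** *Guess-and-Glue*$(P,K,\mathcal T)$
>
> 1. If $|P|\le100$, try all skeletons that extend $K$ with the species of $P$ as further marks. Return the cheapest solution, or fail if there is none.
> 2. For each advice string, repeat steps 3–5 $2\lceil\log_2n\rceil$ times.
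> 3. Run the procedure of Lemma 2 to get $P_1,P_2,K'$ and new tallies $\mathcal T'$. Discard outputs that violate the size bounds of the lemma.
> 4. Enumerate the totals over $P_1$ and over $P_2$ of all tallies in $\mathcal T\cup\mathcal T'$. For a tally in $\mathcal T$, the two must add up to its prescribed total.
> 5. For each choice, solve the subproblems on $P_1$ and $P_2$ with skeleton $K'$. If both succeed, glue the solutions along $K'$.
> 6. Return the glued tree of least cost on $P$, or fail if there is none.

**Fig. 1.** Algorithm 1

*Proof (of Theorem 2).* The recursion has depth $O(\log n)$. Hence every skeleton has $O(L^2)$ marks and every list has $L^{O(1)}$ tallies. Each call makes $2^{L^{O(1)}}$ recursive calls, which gives the running time. Any tree returned by a call is a solution of its subproblem.

Call a subproblem *faithful* if $K$ is a subtree of $T^*$ and the prescribed totals are those of $T^*$. The first call is faithful. In a faithful call, consider the suitable advice, the first repetition in which Lemma 2 succeeds, and the totals of $T^*$. Both resulting subproblems are faithful. Following these choices visits fewer than $n$ calls that split, and each has no successful repetition with probability at most $n^{-2}$. Assume that all of them succeed.

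Let $\beta\ge1$ be the factor hidden in Lemma 2, and let $C(P)$ be the cost of $T^*$ on $P$. We claim that a visited call with at most $k$ levels below it returns cost at most $(k+1)\beta\, C(P)$. This is clear when step 1 applies. Otherwise the positions in the two returned solutions agree with $T^*$ on $\mathcal T'$. The glued tree therefore costs at most
$$k\beta\,C(P_1)+k\beta\,C(P_2)+\beta\,C(P)\le(k+1)\beta\,C(P).$$
The theorem follows from Lemma 1. ∎

Every subproblem is compared with the same tree $T^*$. This is why the losses at different levels add rather than multiply.

### 3.2 Estimates and Partitions

The proof of Lemma 2 needs two tools. The first shows that, for unweighted errors, a little advice determines the distances through a skeleton.

**Lemma 3.** *Let $Q$ be a set of at least two species, and let $M'$ be a symmetric matrix on $Q$ with entries in $\{0,\dots,\Delta\}$. Put $e_{ij}=|T^*_{ij}-M'_{ij}|$ and $E=\sum_{i,j\in Q}e_{ij}^p$. Let $K\subseteq T^*$ have $O(L^2)$ marks, including a centroid $x$ of $Q$.*

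*From $K$, $M'$ and $L^{O(1)}$ bits of advice we can compute numbers $\hat d_{ij}$ and $L^{O(1)}$ tallies such that all positions agreeing with $T^*$ on these tallies satisfy*
$$\sum_{i,j\in Q}|d_K(z_i,z_j)-\hat d_{ij}|^p\preceq E .$$

*Proof.* Let $h(z)$ be the distance from position $z$ to $x$. For a mark $y$, let $t^y(z)$ be the length of the common part of the paths from $x$ to $y$ and from $x$ to the foot of $z$. Every vertex of $K$ lies on a path from $x$ to a mark, so
$$d_K(z,z')=h(z)+h(z')-2\max_y\min\{t^y(z),t^y(z')\}. \tag{5}$$

*Estimating $h$.* Write $h_i=h(z_i^*)$. Choose species $a$ and $b$ on opposite sides of $x$ such that $\sum_ie_{ia}^p$ and $\sum_ie_{ib}^p$ are at most $3E/|Q|$. The advice gives $a,b,h_a,h_b$. We have $h_i=\max\{T^*_{ia}-h_a,\,T^*_{ib}-h_b\}$. Define $\hat h_i$ by the same formula with $M'$ in place of $T^*$. Then $|Q|\sum_i|\hat h_i-h_i|^p\le6E$. We include the tally $|h(z)-\hat h_i|^p$.

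*Estimating $t^y$.* Fix $y$ and write $t_i=t^y(z_i^*)$. For a power of two $m$, let $\tau_m$ be the $m$th largest $t_i$, with $\tau_m=0$ if $m>|Q|$. For each such $m\le|Q|$ put
$$\alpha_m(t)=(\min\{t,\tau_m\}-\tau_{2m})_+ .$$
For $0\le t,t'\le\tau_1$ we have
$$\min\{t,t'\}=\sum_m\min\{\alpha_m(t),\alpha_m(t')\}. \tag{6}$$
The vector $\alpha^*=(\alpha_m(t_i))_{i\in Q}$ has fewer than $2m$ non-zero entries.

Among the $m$ species with the largest $t_i$, choose $a$ with $\sum_ie_{ia}^p\le E/m$. The advice gives $a$, $h_a$ and $\tau_m$. The paths from $x$ to $a$ and to $y$ share their first $\tau_m$ edges. Hence
$$\alpha^*_i=\alpha_m\big((h_i+h_a-T^*_{ia})/2\big).$$
Replacing $h_i$ by $\hat h_i$ and $T^*_{ia}$ by $M'_{ia}$ gives a vector $\tilde\alpha$ with $m\|\tilde\alpha-\alpha^*\|_p^p\lesssim E$.

Let $\hat\alpha$ keep the $2m$ largest entries of $\tilde\alpha$ and set the rest to zero. Among vectors with at most $2m$ non-zero entries it is closest to $\tilde\alpha$, so $\|\hat\alpha-\alpha^*\|_p\le2\|\tilde\alpha-\alpha^*\|_p$. We include two tallies: $(2|\alpha_m(t^y(z))-\hat\alpha_i|)^p$, and the indicator of $t^y(z)>\tau_m$.

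*The error.* Define $\hat d_{ij}$ by substituting $\hat h$ and the vectors $\hat\alpha$ into (5) and (6). Let $(z_i)$ agree with $T^*$. The indicator for $m=1$ forces $t^y(z_i)\le\tau_1$, so (6) applies. The terms in $h$ contribute $O(E)$ to the sum of $p$th powers.

Now fix $y$ and $m$, and let $\alpha_i=\alpha_m(t^y(z_i))$. By the tallies, $\alpha$ has at most $2m$ non-zero entries and $m\|\alpha-\hat\alpha\|_p^p\lesssim E$. The difference $|\min\{\alpha_i,\alpha_j\}-\min\{\hat\alpha_i,\hat\alpha_j\}|$ is at most $|\alpha_i-\hat\alpha_i|+|\alpha_j-\hat\alpha_j|$. It vanishes unless both $i$ and $j$ lie in the union of the two supports, which has size at most $4m$. So its $p$th powers sum to $O(E)$. There are $O(L^3)$ choices of $(y,m)$, and the lemma follows. ∎

The second tool is a partition that cuts little weight at each species. It is the only place where $q\le2$ is essential.

**Lemma 4.** *Let $\rho$ be a positive function on a set of species with $|\rho_i-\rho_j|\le M_{ij}/10$. In polynomial time we can sample a partition of the set in which every cell has a center $v$, contains $v$, and lies in $B(v,\rho_v)$. For each $i$, the expected weight of the pairs $ij$ that lie in different cells and have $M_{ij}\le\rho_i$ is*
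$$O(\log^3n)\cdot|B(i,3\rho_i)|/\rho_i^q .$$

*Proof.* While species remain, pick one of them, $v$, and let $s=\rho_v/(3\lceil\log_2n\rceil+3)$. Let $b(t)$ be the number of remaining species in $B(v,t)$. Some $t\in\{0,3s,\dots,\rho_v-3s\}$ has $b(t+3s)\le2b(t)$. Put $m=b(t)$.

For $\tau\in[t+s,t+2s]$, write $\eta_j=|M_{vj}-\tau|$. Call $\tau$ *good* if, for every $\eta\in(0,s]$, at most $32m\eta/s$ remaining species have $\eta_j\le\eta$. A bad $\tau$ is the center of an interval of some length $2\eta$ that contains more than $32m\eta/s$ of the at most $2m$ values $M_{vj}\le t+3s$. Disjoint intervals of this kind have total length at most $s/8$. By the Vitali covering lemma, the bad values have measure at most $3s/8$.

The good values form polynomially many intervals. Choose $\tau$ uniformly among them, and remove the remaining species of $B(v,\tau)$ as a cell.

Fix $i$, and suppose this step separates $i$ from some $j\in B(i,\rho_i)$. Then $M_{vi}\le\rho_v+\rho_i$, so $\frac9{11}\rho_i\le\rho_v\le\frac{11}9\rho_i$ and $s=\Theta(\rho_i/\log n)$. A pair with $M_{ij}>s$ has weight at most $s^{-q}$, so all such pairs together are within the claimed bound.

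The other pairs have $\eta_i+\eta_j\le M_{ij}\le s$, and hence $w_{ij}\le s^{2-q}(\eta_i+\eta_j)^{-2}$. Summing over dyadic ranges of $\eta_j$, their total weight is $O(s^{1-q}m/\eta_i)$. A good $\tau$ has $\eta_i\ge s/(32m)$, and the density of $\tau$ is at most $2/s$. So the expected weight is $O(m\log n/s^q)$.

This last contribution arises only if $M_{vi}\le\rho_v$. In that case the $m$ species counted by $b(t)$ lie in $B(i,3\rho_i)$ and are removed. The values of $m$ in these steps therefore sum to at most $|B(i,3\rho_i)|$. ∎

### 3.3 Algorithm 2

We now prove Lemma 2. Let $c_i=\sum_{j\in P}\ell_{ij}$, so that $\sum_ic_i=2C$. Let $R$ be the least radius of a ball that contains at least $|P|/100$ species. Since $|P|>100$, we have $R\ge1$.

There are two cases, and the advice says which one holds. The threshold between them is a number $\Gamma=L^{O(1)}$, $\Gamma\ge4$, fixed in Claim 5. In both cases we mark a vertex $x$ of $T^*$, and write $f(z)$ for the distance from position $z$ to $x$.

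**The noisy case: $|P|^2R^\gamma\le\Gamma C$.** Let $B(v,R)$ contain at least $|P|/100$ species. Choose $a\in B(v,R)$ with $c_a\le200C/|P|$, and let $x$ be the vertex of $a$. The advice gives $a$ and $K'$.

Put $F_i=R+M_{vi}$ and apply Lemma 4 with $\rho_i=F_i/10$. A cell that meets $B(v,R)$ has a center $u$ with $F_u\le 20R/9$. Its radius is thus less than $R$, so it has fewer than $|P|/100$ species, and all of them have $F_i\le3R$. Let $P_1$ be a union of such cells with between $|P|/100$ and $|P|/50$ species, and let $P_2=P\setminus P_1$.

Let $W_i$ be the total weight from $i$ to other cells. Then $\mathbb E\,W_i\preceq|P|/F_i^q$. Put $\xi_i(z)=|f(z)-M_{ia}|$, and output the single tally $\Delta^2W_i\,\xi_i(z)^p$.

For $i\in P_1$ and $j\in P_2$ we have $|d_{K'}(z_i,z_j)-f(z_j)|\le f(z_i)$ and $|M_{ij}-M_{ja}|\le M_{ia}\le F_i\le3R$. Hence
$$|d_{K'}(z_i,z_j)-M_{ij}|\le\xi_i(z_i)+\xi_j(z_j)+6R .$$
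Also $\xi_i(z_i^*)^p\le\ell_{ia}F_i^q$. So for positions that agree with $T^*$, the cost across the cut is $O\big(\sum_iW_i(\ell_{ia}F_i^q+R^p)\big)$. This bound has expectation $\preceq|P|c_a+|P|^2R^\gamma\preceq C$. Markov's inequality completes this case.

**The main case: $|P|^2R^\gamma>\Gamma C$.** Let $x$ be a centroid of $P$ and let $f_i=f(z^*_i)$. Splitting $P$ into the two sides of $x$ would lose nothing, but the advice is too short to describe them. Instead we estimate each $f_i$, use the estimates to price the pairs, and apply Theorem 1.

*Estimating the distance to $x$.* The *scales* are $r=1,2,4,\dots,64\Delta$. An *$r$-branch* is a component of what remains of $T^*$ when all vertices within distance $r$ of $x$ are deleted. Give each species $j\in P$ the mass
$$\mu_r(j)=\big(r/\max\{r,f_j\}\big)^q .$$
Let $H_r$ be an $r$-branch of largest mass, and let $y_r$ be the vertex from which it hangs. If there is no $r$-branch, take $H_r=\emptyset$ and $y_r=x$.

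Let $\nu(r)$ be $\mu_r(P\setminus H_r)$ rounded down to an integer power of two. It is positive because $x$ is a centroid. It is non-decreasing in $r$, because masses grow and each $2r$-branch lies in an $r$-branch. At most $2\nu(r)$ species have $f_j\le r$.

Assign the $r$-branches one at a time to the lighter of two groups, and then add the species with $f_j\le r$ to both groups. Each group has mass at least $\nu(r)/2$. So each contains a species $a$ with $\nu(r)\,c_a/\mu_r(a)\le4C$. Let $A_r$ consist of one such *reference* from each group.

Let $r_0$ be the largest scale with $\nu(r_0)^2r_0^\gamma\le C$, or $1$ if there is none. Since $\nu(r)>|P|/2$ for $r\ge\Delta$, and $\Gamma\ge4$, we have $r_0<\Delta$. Define
$$\varphi_r(i)=\max_{a\in A_r}(M_{ia}-f_a),\qquad F_i=\max\Big\{r_0,\ \max_r\min\{r,\ \varphi_r(i)-2r\}\Big\}. \tag{7}$$
Then $F_i\le\Delta$ and $|F_i-F_j|\le M_{ij}$. Let $Q_r=\{i\in P:F_i<r\}$.

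A bad estimate $F_i$ will be charged to the *budget*
$$\pi_i=c_i+\sum_r\sum_{a\in A_r}\frac{\nu(r)\,\ell_{ia}}{\mu_r(a)}+\nu(r_0)r_0^\gamma\cdot\mathbf 1[f_i\le r_0].$$
The choice of the references and of $r_0$ gives $\sum_i\pi_i\preceq C$. (If $r_0=1$ the last term vanishes, because $f_i\ge2$.) Finally, put $o_i(r)=(f_i-160r)_+$.

**Claim 1.** *For every scale $r$:*

(a) *If $r\ge r_0$ and $f_i\le r\le F_i$, then $\nu(r)r^\gamma\lesssim\pi_i$.*

(b) *If $i\in Q_r$ and $f_i\ge10r$, then $\nu(r)f_i^p/r^q\lesssim\pi_i$.*

(c) *If $i\in Q_r$, then $|Q_r|\,o_i(r)^p/r^q\preceq\pi_i$.*

(d) *With $M^r_{ij}=\min\{M_{ij},1280r\}$, we have $\sum_{i,j\in Q_r}|T^*_{ij}-M^r_{ij}|^p\preceq r^qC$.*

*Proof.* (a) If $r=r_0$, use the last term of $\pi_i$. Otherwise there are a scale $s\ge r$ and a reference $a\in A_s$ with $M_{ia}\ge f_a+2s$, while $T^*_{ia}\le f_a+s$. The function $(m-T^*_{ia})^p/m^q$ increases for $m>T^*_{ia}$. Hence $\ell_{ia}\ge s^p/(f_a+2s)^q\gtrsim s^\gamma\mu_s(a)$, and $\pi_i\gtrsim\nu(s)s^\gamma\ge\nu(r)r^\gamma$.

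(b) Some $a\in A_r$ lies outside the $r$-branch of $i$, so $T^*_{ia}\ge f_i+f_a-2r$. Since $F_i<r$, we also have $M_{ia}<f_a+3r$. Hence $\ell_{ia}\gtrsim f_i^p\mu_r(a)/r^q$.

(c) We may assume $f_i>160r$. Note that $r>F_i\ge r_0$, so $C<\nu(r)^2r^\gamma$. At most $2\nu(16r)$ members of $Q_r$ have $f_j\le16r$. By (b), the number of other members is $\preceq C/(\nu(r)r^\gamma)\le\nu(r)$. Thus $|Q_r|\preceq\nu(16r)$. Now apply (b) at scale $16r$.

(d) If $M_{ij}\le1280r$, the term for $ij$ is $O(r^q\ell_{ij})$. By (3), the same holds if $M_{ij}>1280r$ and $T^*_{ij}\le640r$. In the remaining case $|T^*_{ij}-M^r_{ij}|\le T^*_{ij}\le2o_i(r)+2o_j(r)$, and we sum using (c). ∎

*Long pairs.* Obtain $K'$ from $K$ by marking $x$, every $y_r$, and a centroid of every $Q_r$ with $|Q_r|\ge2$. From now on $u_{ij}$ refers to $K'$.

Let $\varepsilon=1/(10^4L)$. A pair is *short* if $M_{ij}\le\varepsilon\min\{F_i,F_j\}$, and *long* otherwise. For a long pair, let $r_{ij}$ be the least scale $r$ with $i,j\in Q_r$. Then $r_{ij}\le4M_{ij}/\varepsilon$, so $w_{ij}\preceq r_{ij}^{-q}$.

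Apply Lemma 3 to each $Q_r$ with $|Q_r|\ge 2$, using the matrix $M^r$. For a long pair, let $\hat d_{ij}$ be the estimate obtained at scale $r_{ij}$. By Claim 1(d), all positions that agree with $T^*$ on the resulting tallies satisfy
$$\sum_{ij\text{ long}}w_{ij}\,|d_{K'}(z_i,z_j)-\hat d_{ij}|^p\preceq C. \tag{8}$$

*Short pairs.* These can be too heavy for the estimates $\hat d_{ij}$. We price them using a radius at which Claim 1(b) is strong enough to pay for their weight.

Apply Lemma 4 to $P$ with $\rho_i=\varepsilon F_i$ to get the *top cells*, which have depth $0$. For a top cell $D$ with center $v$, put $\rho_D=\varepsilon F_v$ and $S_D=B(v,5\rho_D)$. Partition each cell $D$ of depth less than $L$ into children by Lemma 4, with constant radius $\rho_D/2$. A child $D'$ has $\rho_{D'}=\rho_D/2$ and $S_{D'}=D'$. The cells of depth $L$ are singletons.

Each cell has three parameters.

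- $\theta(D)=|S_D|/\rho_D^q$, except that $\theta(D)=\infty$ at depth $L$.
- $\Theta(D)$ is the maximum of $\theta$ over $D$ and its ancestors.
- $U(D)$ is the least scale $r$ such that $Q_r$ contains the top cell above $D$ and $\nu(r)\ge\Theta(D)r^q$. If there is no such scale, $U(D)=\infty$.

Neither $\Theta$ nor $U$ decreases from a cell to its children. A pair is *split at $D$* if its ends lie in different children of $D$. The price of a pair is
$$\kappa_{ij}=\begin{cases}w_{ij}\,|\hat d_{ij}-M_{ij}|^p&\text{if it is long},\\ w_{ij}\max\{F_i,F_j\}^p&\text{if it is short and joins two top cells},\\ w_{ij}\,U(D)^p&\text{if it is short and split at }D.\end{cases} \tag{9}$$
An infinite price can be replaced by a sufficiently large number. Fig. 2 summarizes the procedure.

> **Algorithm** *Balanced-Cut-Splitting*$(P,K,\text{advice})$
>
> 1. From the advice read $K'$, $r_0$, all $\nu(r)$, and all references $a$ with their values $f_a$. Compute $F$ by (7).
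> 2. Using further advice, apply Lemma 3 to the sets $Q_r$.
> 3. Sample the hierarchy of cells, and compute the prices (9).
> 4. Find a cut $(P_1,P_2)$ by Theorem 1.
> 5. Let $W_i$ be the weight of the short pairs at $i$ that are cut.
> 6. Return the cut, $K'$, the tallies of step 2, and the tally $\Delta^2W_if(z)^p$.

**Fig. 2.** Algorithm 2 (main case)

For the analysis, let $N_i=|B(i,3\varepsilon F_i)|$. If $D$ is the top cell of $i$, this ball lies in $S_D$, so $\theta(D)\ge N_i/F_i^q$.

Let $W^0_i$ be the weight of the short pairs at $i$ that join two top cells. Let $W_i^D$ be the weight of the pairs at $i$ that are split at $D$. Define the *load* of $i$ by
$$\lambda_i=\frac{W_i^0F_i^q}{N_i}+\sum_{D\ni i}\frac{W_i^D}{\theta(D)} .$$
By Lemma 4, each term has expectation $\preceq1$. (The pairs at $i$ in $D$ with $M_{ij}>\rho_D/2$, which the lemma does not cover, have total weight $O(\theta(D))$.) The budgets do not depend on the random choices. So with probability at least $1/2$,
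$$\sum_i\lambda_i\pi_i\preceq C. \tag{10}$$
We assume (10) from now on.

*A cheap balanced cut.* We modify the two sides of $x$ to obtain a cut of low price. Put $g_i=f_i$ on one side of $x$ and $g_i=-f_i$ on the other, so that $|g_i-g_j|\le T^*_{ij}$. For a cell $D$, let $D^\circ$ be a cell that attains the maximum in $\Theta(D)$, and let $\bar g(D)$ be the mean of $g$ on $S_{D^\circ}$. At depth $L$ this gives $\bar g(\{i\})=g_i$.

Let $i\in D$, where $D$ has smaller depth, and write $\rho=\rho_{D^\circ}$. Each $j\in S_{D^\circ}$ has $M_{ij}\le6\rho$, so $|g_i-g_j|\le6\rho+((6\rho)^q\ell_{ij})^{1/p}$. Averaging over $j$ gives $|g_i-\bar g(D)|\le6\rho+(6^qc_i/\Theta(D))^{1/p}$. Since $12\rho\le13\varepsilon F_i\le F_i/(512L)$, we obtain
$$|g_i-\bar g(D)|\ge\frac{F_i}{512L}\quad\Longrightarrow\quad\Theta(D)\,|g_i-\bar g(D)|^p\lesssim c_i. \tag{11}$$

We label the cells by $\chi=\pm1$ from the top down, using the thresholds $\sigma_k=(1+k/L)/256\le 1/128$. A top cell gets the sign of $\bar g(D)$, with ties broken arbitrarily. A child $D'$ of $D$ at depth $k$ inherits $\chi(D)$, unless
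$$\chi(D)\,\bar g(D')\le-\sigma_kU(D).$$
In that case $D'$ *flips* to the opposite label. Either way,
$$\chi(D')\,\bar g(D')\ge-\sigma_kU(D). \tag{12}$$

Each species takes the label of its singleton. This defines a cut, which we also call $\chi$. A species is *moved* if its label differs from the sign of $g_i$. It is *bad* if it is moved or if $f_i<F_i/16$.

**Claim 2.** *The short pairs inside top cells that are cut by $\chi$ have total price $\preceq C$.*

*Proof.* Suppose the child $D'$ of $D$ flips at depth $k$. We have $\chi(D)\bar g(D)\ge-\sigma_{k-1}U(D)$. This is immediate if $D$ is a top cell, and otherwise follows from (12) and the monotonicity of $U$. Therefore $|\bar g(D)-\bar g(D')|\ge U(D)/(256L)$.

For every $i\in D'$, the value $g_i$ differs from one of these two means by at least $U(D)/(512L)$. Since $U(D)>F_i$, (11) gives $\Theta(D)U(D)^p\preceq c_i$.

Now let a pair be split at $D$ and cut by $\chi$. One of its ends, say $i$, lies in a flipped cell strictly below $D$. By monotonicity, $\theta(D)U(D)^p\preceq c_i$. Thus $\kappa_{ij}\preceq c_iw_{ij}/\theta(D)$, and these bounds sum to at most $\sum_i\lambda_ic_i\preceq C$. ∎

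**Claim 3.** *Every bad species $i$ has $N_iF_i^\gamma\lesssim\pi_i$, and has a scale $s_i\ge2f_i$ with $\nu(s_i)s_i^\gamma\lesssim\pi_i$.*

*Proof.* Suppose first that $f_i<F_i/16$. Let $s_i$ be the largest scale not exceeding $F_i$, and apply Claim 1(a). At most $2\nu(s_i)$ members $j$ of $B(i,3\varepsilon F_i)$ have $f_j\le s_i$. Each other member has $T^*_{ij}\ge F_i/4\ge2M_{ij}$, so $\ell_{ij}\gtrsim F_i^\gamma$ by (3). This proves both bounds.

Otherwise $i$ is moved and $f_i\ge F_i/16$. Say $g_i>0$, so that $i$ has label $-1$. Let $s_i$ be the scale in $(32f_i,64f_i]$. Let $D$ be the highest cell containing $i$ with $U(D)>64f_i$; it exists because $U=\infty$ at depth $L$. Since $s_i>2F_i$, the top cell of $i$ lies in $Q_{s_i}$. As $U(D)>s_i$, it follows that $\Theta(D)>\nu(s_i)/s_i^q$.

If $\chi(D)=-1$, then $\bar g(D)\le f_i/2$, either by (12) or because $D$ is a top cell. If $\chi(D)=+1$, then some lower cell containing $i$ flips to $-1$ and has $\bar g<0$. In both cases, some cell at or below $D$ contains $i$ and has $|g_i-\bar g|\ge f_i/2$.

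By (11), $\Theta(D)f_i^p\lesssim c_i$. The claim now follows from $\Theta(D)>\nu(s_i)/s_i^q$ and $\Theta(D)\ge N_i/F_i^q$. ∎

**Claim 4.** *The cut $\chi$ has price $\preceq C$.*

*Proof.* By Claim 2, two kinds of pairs remain.

First consider the cut short pairs that join two top cells. Those at a bad species $i$ have total price $\lesssim W^0_iF_i^p\le\lambda_iN_iF_i^\gamma\lesssim\lambda_i\pi_i$, and we apply (10). If neither end is bad, the ends lie on opposite sides of $x$. Then $T^*_{ij}=f_i+f_j\ge\max\{F_i,F_j\}/16\ge2M_{ij}$, and $\kappa_{ij}\lesssim\ell_{ij}$ by (3).

Next consider the cut long pairs. By (4),
$$\kappa_{ij}\lesssim w_{ij}|\hat d_{ij}-d_{K'}(z^*_i,z^*_j)|^p+\ell_{ij}+w_{ij}u_{ij}^p .$$
By (8), the first two terms sum to $\preceq C$. If neither end is moved, the path between the ends contains $x$, and $u_{ij}=0$.

So fix a moved species $i$, write $s=s_i$, and note that $u_{ij}\le f_i\le s/2$. Its long pairs $ij$ are of three types.

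- *$f_j\le s$.* There are at most $2\nu(s)$ such $j$. With $r=r_{ij}$ we have $f_i\le\min\{s,160r\}+o_i(r)$, so $w_{ij}u_{ij}^p\preceq s^\gamma+o_i(r)^p/r^q$. At most $|Q_r|$ species $j$ have $r_{ij}=r$. By Claims 1(c) and 3, the sum is $\preceq\pi_i$.
- *$j\in H_s$.* The path from $i$ to $j$ contains $y_s$, so $u_{ij}=0$.
- *$f_j>s$ and $j\notin H_s$.* Here $T^*_{ij}\ge f_j/2\ge u_{ij}$. If $T^*_{ij}\ge2M_{ij}$, then $w_{ij}u_{ij}^p\lesssim\ell_{ij}$. Otherwise $M_{ij}>f_j/4$, and $w_{ij}u_{ij}^p\lesssim s^\gamma\mu_s(j)$. The sum is $\lesssim c_i+\nu(s)s^\gamma\lesssim\pi_i$.

Summing over $i$ proves the claim. ∎

**Claim 5.** *For a suitable $\Gamma=L^{O(1)}$, each side of $\chi$ has at least $|P|/4$ species.*

*Proof.* It suffices to show that fewer than $|P|/12$ species are moved. Suppose not, and let $s$ be a median of their scales $s_i$.

At least $|P|/24$ species have $f_i\le s/2$, so $\nu(s)\ge|P|/48$. At least $|P|/24$ have $s_i\ge s$, and hence $\pi_i\gtrsim|P|s^\gamma$. Therefore $|P|^2s^\gamma\preceq C$. If $s\ge R/2$, this gives $|P|^2R^\gamma\preceq C$.

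If $s<R/2$, the species with $f_i\le s/2$ are within $R/2$ of one another in $T^*$. By the minimality of $R$, each has fewer than $|P|/100$ species at $M$-distance less than $R$. So $\Omega(|P|^2)$ pairs have $\ell_{ij}\gtrsim R^\gamma$ by (3), and again $|P|^2R^\gamma\preceq C$.

The hidden factor does not depend on $\Gamma$. Choosing $\Gamma$ larger than this factor contradicts the assumption of the main case. ∎

By Claims 4 and 5 and Theorem 1, the cut $(P_1,P_2)$ has at least $|P|/5$ species on each side and has price $\preceq C$. It remains to show that the prices did not understate the true costs.

**Claim 6.** $\sum_iW_if_i^p\preceq C$.

*Proof.* Let $ij$ be a short pair in the cut $(P_1,P_2)$.

Suppose it is split at $D$. Its price is finite, so $r=U(D)$ is a scale and $i\in Q_r$. If $f_i<10r$, then $w_{ij}f_i^p\lesssim\kappa_{ij}$. Otherwise Claim 1(b) gives $f_i^p\lesssim\pi_ir^q/\nu(r)\le\pi_i/\theta(D)$. Pairs of the latter kind contribute $O(\lambda_i\pi_i)$ at $i$.

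Suppose instead that it joins two top cells. Let $r$ be the least scale exceeding $2F_i$, so that $B(i,3\varepsilon F_i)\subseteq Q_r$. Then $w_{ij}f_i^p\lesssim\kappa_{ij}+w_{ij}o_i(r)^p$. By Claim 1(c),
$$W_i^0\,o_i(r)^p\lesssim\lambda_i|Q_r|\,o_i(r)^p/r^q\preceq\lambda_i\pi_i .$$
The claim follows from (10). ∎

*Proof (of Lemma 2, main case).* Let $(z_i)$ agree with $T^*$ on the tallies returned. A cut long pair costs at most a constant times $\kappa_{ij}+w_{ij}|d_{K'}(z_i,z_j)-\hat d_{ij}|^p$. By (8), these costs sum to $\preceq C$.

A cut short pair has $w_{ij}M_{ij}^p\le\kappa_{ij}$ and $d_{K'}(z_i,z_j)\le f(z_i)+f(z_j)$. So the short pairs cost at most a constant times the price of the cut plus a constant times $\sum_iW_if(z_i)^p$. By the last tally and Claim 6, this is $\preceq C$. ∎

## 4 Extension to Non-Metric Inputs

Estimated distances may violate the triangle inequality. Theorem 2 still gives a guarantee for them, against trees that have no gross error.

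**Theorem 3.** *Let $M$ be any symmetric matrix with zero diagonal and other entries in $\{1,\dots,\Phi\}$, and let $\Lambda\ge1$ be an integer. In randomized time $2^{\mathrm{polylog}(n\Phi\Lambda)}$ we can find, with probability at least $1-1/n$, a tree $T$ such that*
$$\mathrm{cost}(T)\le\Lambda^{2q}\,\mathrm{polylog}(n\Phi\Lambda)\cdot\mathrm{cost}(T^\circ)$$
*for every tree $T^\circ$ with $M/\Lambda\le T^\circ\le\Lambda M$ entrywise.*

*Proof.* Write $\|X\|=(\sum_{i<j}w_{ij}|X_{ij}|^p)^{1/p}$ and $\eta=\|T^\circ-M\|$. We may assume that $M$ is not a tree metric. Then (2) holds as before, since a violated triangle inequality forces an error of at least $1/3$.

Minimize $\|M'-M\|$ over the metrics $M'$ with $M/\Lambda\le M'\le\Lambda M$. This is a convex program with linear constraints, and $T^\circ$ is feasible. Solve it to within $1/(4\Phi)$, and round the entries up to multiples of $1/(24n^3\Phi)$. Rounding up preserves the triangle inequality. By (2), the result satisfies $\|M'-M\|\le3\eta$, and so $\|T^\circ-M'\|\le4\eta$.

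Now scale $M'$ to be integral, apply Theorem 2, and scale back. The weights of $M'$ and $M$ differ by a factor of at most $(2\Lambda)^q$ in each direction. Hence the output satisfies $\|T-M'\|^p\le(2\Lambda)^{2q}\,\mathrm{polylog}(n\Phi\Lambda)\,(4\eta)^p$. The triangle inequality for $\|\cdot\|$ completes the proof. ∎

## 5 Conclusions and Further Work

We have shown that the Fitch–Margoliash criterion, and every weighting by $M_{ij}^{-q}$ between it and ordinary least squares, can be approximated within a polylogarithmic factor on polynomially bounded metrics. The algorithm works directly with unrooted trees. It finds a balanced cut across which a polylogarithmic number of totals is enough to coordinate the two sides.

Three questions remain. Our running time is quasi-polynomial, and we do not know whether polynomial time is possible. Both the factor and the running time depend on $\log\Phi$, and it would be good to remove this dependence. Finally, we do not know whether the factor $\Lambda^{2q}$ for non-metric inputs is necessary.
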